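\documentclass[10pt,a4paper]{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title{The Worst-Case Training Time of Deep Diagonal Linear Networks\\ under the Polyak--\L{}ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Polyak--\L{}ojasiewicz (PL) condition is the usual substitute for strong convexity in the analysis of overparameterized models. Labarri\`ere et al.\ proved that gradient flow on a diagonal linear network of depth $L$, initialized at a small scale $\alpha$, reaches accuracy $\eps$ on any PL loss in time $O(\alpha^{2-2L}\log(1/\eps))$. We determine how far this can be improved for smooth losses with a unique minimizer. For $L\geqslant3$, dimension $d\geqslant11$ and any condition number $\kappa$ above a constant, the worst-case time is
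\[
\Theta\left(\alpha^{2-2L}\log\left(1+\frac{\min\{1,\kappa^2d\alpha^2\}}{\eps}\right)\right),
\]
uniformly in $\alpha,\eps,\kappa,d$. For $L=2$ the bounds also match, with one further explicit logarithmic factor. The known rate is therefore optimal below the loss level $\kappa^2d\alpha^2$, and above it the optimal rate is of type $1/t$. In contrast with convex losses, the training time can grow linearly with the ambient dimension even when the minimizer is sparse.
\end{abstract}

\section{Introduction}

Overparameterized models are trained by gradient methods on nonconvex objectives, and much of the theory explaining their success rests on the Polyak--\L{}ojasiewicz (PL) inequality $\|\nabla\cL\|^2\geqslant2\mu(\cL-\cL^*)$. For plain gradient flow, this inequality is as good as strong convexity. Both give the rate $e^{-2\mu t}$, whatever the dimension and the smoothness of the loss. It is much less clear what the inequality is worth once the model has been reparameterized.

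Diagonal Linear Networks \cite{woodworth} are a standard setting for such questions. In their deep version, the effective parameter is
\[
\theta=u^1\odot\dots\odot u^L,\qquad u^j\in\R^d,
\]
and gradient flow acts on the layers. Labarri\`ere, Molinari, Rosasco, Vega and Villa \cite{source} showed that $\theta$ follows a mirror flow under a mild condition on the initialization. They also proved that every PL loss decreases at least as fast as $e^{-2\sigma\mu t}$, with $\sigma$ an explicit function of the initial weights. For weights of size $\alpha$, one has $\sigma\asymp\alpha^{2L-2}$.

The time $1/\sigma$ is far longer than the time a coordinate needs to leave the origin under a constant gradient, which is of order
\[
\tau=\log(e/\alpha)\quad\text{if }L=2,\qquad\qquad\tau=\alpha^{2-L}\quad\text{if }L\geqslant3.
\]
For convex losses, $\tau$ is the time scale of training. The aim of this paper is to locate smooth PL losses between $\tau$ and $1/\sigma$.

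The results are the following, where $\kappa$ is the condition number of the loss.
\begin{itemize}
\item For smooth PL losses with a unique minimizer, we improve the guarantee of \cite{source} above the loss level $\kappa^2d\alpha^2$, where accuracy $\eps$ is reached in time $O(\kappa^2d\tau^2/\eps)$ (Theorem~\ref{thm:upper}). For two layers, the dependence on the scale drops from $\alpha^{-2}$ to $\log^2(1/\alpha)$.
\item Our main result is a lower bound that matches Theorem~\ref{thm:upper} up to a constant, jointly in the scale, the accuracy, the condition number and the dimension (Theorem~\ref{thm:lower}). A single loss attains it at all small accuracies. For two layers and $\alpha=d^{-1/2}$, it separates convex losses, which need time $O(\log d)$ to find a sparse minimizer, from well-conditioned PL losses, which can need time $\Omega(d)$.
\item If the set of minimizers may be unbounded and $L\geqslant3$, no improvement is possible. The rate of \cite{source} is then attained in dimension three from an initial loss of order one, including the constant in the exponent (Theorem~\ref{thm:valley}).
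\end{itemize}

\subsection{Related works}

\paragraph{Rates from conservation laws} Besides \cite{source}, exponential rates for PL losses on linear networks are proved in \cite{min}, in terms of the conserved imbalances between layers, and in \cite{zhang} for two layers. The closest lower bound is due to Al Mamun, Prapti and Ameen \cite[Theorem~5]{mamun}. They show that the imbalance rate of \cite{min} is the exact worst case for the \emph{relative} squared loss, by letting the target tend to the initial predictor. The initial loss then tends to zero, so this does not bound from below the time needed to reach a given accuracy.

\paragraph{Small initialization} Incremental learning on the time scale $\tau$ is well documented for least squares \cite{gissin,berthier,pesme,zhao}. For $L=2$ and smooth nonconvex losses, \cite{boix} obtain stages of length $\Theta(\log(1/\alpha))$ under nondegeneracy assumptions on the trajectory. We make no assumption on the trajectory, and we track the dimension and the condition number.

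\paragraph{Slow mirror dynamics} Anagnostides, Panageas, Patris and Sandholm \cite{ftrl} construct a smooth constrained problem on which continuous-time Follow the Regularized Leader never approaches stationarity. In their example, slowly moving coordinates make the gradient of the others oscillate, so that the latter stay on the boundary. Our examples share this mechanism. Here there is no boundary, every coordinate moves, and the flow always converges. The difficulty is to obtain the largest possible delay while keeping a global PL inequality.

\paragraph{Tools} The lower bound inserts local modifications into a flow, in the manner of Wilson's plugs \cite{wilson}. Each contains a finite version of Whitney's function that is not constant on an arc of critical points \cite{whitney}, built on Assouad's embedding of a snowflaked interval \cite{assouad}. The loss is completed with the extension theorem of Wells \cite{wells}. The upper bound uses a cross term between two variables, as is common in hypocoercivity \cite{villani}.

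\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\odot$ for the entrywise product, $\|\cdot\|$ for the Euclidean norm and $B_R$ for the closed ball of radius $R$ about the origin. We identify $\C$ with $\R^2$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $L$ and on the constant $A$ introduced below, and never on $\alpha,\eps,\kappa,d$. We write $f\asymp g$ if $cg\leqslant f\leqslant Cg$.

We fix a smooth nonincreasing function $\chi$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and set $\chi_R(p)=\chi(\|p\|-R)$ for $R\geqslant1$. The operator norms of the derivatives of $\chi_R$ are bounded independently of the dimension.

\section{Training Time of Deep Diagonal Linear Networks}

Let $L\geqslant2$. The layers evolve according to
\begin{equation}\label{eq:gf}
\dot u^j=-\Big(\bigodot_{k\neq j}u^k\Big)\odot\nabla\cL(\theta),\qquad\theta=\bigodot_{j=1}^Lu^j,\qquad u^j(0)=\alpha\bar u^j,\quad0<\alpha\leqslant1.
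\end{equation}
Let $k_i$ be an index minimizing $|\bar u^k_i|$ over $k\in[L]$, and let $\Delta_{ij}=(\bar u_i^j)^2-(\bar u_i^{k_i})^2$. The assumption of \cite{source} is that $k_i$ is unique. We use it in a quantitative form: for some $A\geqslant1$,
\begin{equation}\tag{$\mathcal A$}\label{eq:A}
|\bar u^j_i|\leqslant A\ \text{ for all }i,j,\qquad\qquad\Delta_{ij}\geqslant1/A\ \text{ for all }i\text{ and }j\neq k_i.
\end{equation}
This assumption is in force throughout. The rate constant of \cite{source} is
\[
\sigma=\min_{i\in[d]}\prod_{j\neq k_i}\alpha^2\Delta_{ij}\asymp\alpha^{2L-2}.
\]

Let $\cF_\kappa$ be the class of losses $\cL:\R^d\to\R$ that have a $\kappa$-Lipschitz gradient and a unique minimizer $\theta^*$, and that satisfy
\begin{equation}\label{eq:pl}
\|\nabla\cL(\theta)\|^2\geqslant2(\cL(\theta)-\cL^*)\ \text{ for all }\theta\in\R^d,\qquad\qquad\cL(\theta(0))-\cL^*\leqslant1.
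\end{equation}
We study the training time
\[
T_\eps=\inf\{t\geqslant0:\ \cL(\theta(t))-\cL^*\leqslant\eps\}.
\]
In this notation, \cite[Theorem~2]{source} gives $T_\eps\leqslant\log(1/\eps)/(2\sigma)$.

The constants in \eqref{eq:pl} are a normalization. Indeed, suppose that $\cL$ has PL constant $\mu$ and trajectory $\theta(t)$ at scale $\alpha$. For $b>0$, set
\begin{equation}\label{eq:scaling}
\tilde\cL=\frac{b^2}{\mu}\,\cL(\cdot/b),\qquad\tilde\theta(t)=b\,\theta\big(b^{2-2/L}t/\mu\big).
\end{equation}
Then $\tilde\cL$ has PL constant $1$, and $\tilde\theta$ is its trajectory at scale $b^{1/L}\alpha$.

We will show that the worst value of $T_\eps$ over $\cF_\kappa$ is of order
\begin{equation}\label{eq:T}
\cT=\begin{cases}\sigma^{-1}\log(1+\rho)&\text{if }L\geqslant3,\\[2pt]\sigma^{-1}\log(1+\rho)\,\log^2(e+1/\rho)&\text{if }L=2,\end{cases}\qquad\text{where}\quad\rho=\frac{\min\{1,\kappa^2d\alpha^2\}}{\eps}.
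\end{equation}
We begin with estimates on the mirror flow, and then prove the upper and the lower bound.

\subsection{On the behavior of the dual variables}

The following is a quantitative form of the mirror flow structure found in \cite{source}.

\begin{proposition}\label{prop:dual}
There are smooth functions $m_i\geqslant\sigma$, depending only on the initialization, such that $\dot\theta_i=-m_i(\theta_i)\,\partial_i\cL(\theta)$ and
\begin{equation}\label{eq:m}
m_i(x)\asymp(\alpha^L+|x|)^{2-2/L},\qquad|m_i'(x)|\leqslant C(\alpha^L+|x|)^{1-2/L}.
\end{equation}
Let $q_i(x)=\int_0^xds/m_i(\theta_i(0)+s)$, $\psi_i=q_i^{-1}$ and $z_i=q_i(\theta_i-\theta_i(0))$. Then
\begin{equation}\label{eq:mirror}
\dot z=-\nabla\cL(\theta),\qquad z(0)=0,\qquad\psi_i'(z_i)=m_i(\theta_i),
\end{equation}
and the following holds.
\begin{enumerate}
\item If $L\geqslant3$, then $|q_i|\leqslant C\tau$ on $\R$, and $\psi_i$ is defined with $\psi_i'\leqslant C\sigma$ on $[-c\tau,c\tau]$.
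\item If $L=2$, then $\psi_i$ is defined on $\R$ and $\psi_i'(z)\asymp\sigma e^{2|z|}$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof.}
The differences $(u_i^j)^2-(u_i^k)^2$ are conserved by \eqref{eq:gf}, see \cite[Proposition~1]{source}. Put $s=(u_i^{k_i})^2$ and $P(s)=\prod_{j}(s+\alpha^2\Delta_{ij})$. Then $\theta_i^2=P(s)$ and $\dot\theta_i=-P'(s)\partial_i\cL$. Hence $m_i(x)=P'(P^{-1}(x^2))\geqslant P'(0)\geqslant\sigma$. By \eqref{eq:A},
\[
P(s)+\alpha^{2L}\asymp(s+\alpha^2)^L,\qquad P'(s)\asymp(s+\alpha^2)^{L-1},\qquad0\leqslant P''(s)\leqslant C(s+\alpha^2)^{L-2}.
\]
Since $m_i'=2xP''/P'$, this gives \eqref{eq:m}. The chain rule gives \eqref{eq:mirror}.

If $L\geqslant3$, then $\int_\R dx/m_i\asymp\tau$. Also $|\theta_i(0)|\leqslant C\alpha^L$, so $m_i\asymp\sigma$ within distance $\alpha^L$ of $\theta_i(0)$, and $q_i([-\alpha^L,\alpha^L])\supset[-c\tau,c\tau]$.

If $L=2$, then $m_i(x)=\sqrt{4x^2+\alpha^4\Delta^2}$ with $\Delta\asymp1$. Therefore $\psi_i'(z)=\alpha^2\Delta\cosh(2z+z_0)$ for some $|z_0|\leqslant C$.\qed

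\subsection{Convergence guarantees}

The guarantee of \cite{source} uses only $m_i\geqslant\sigma$. By \eqref{eq:mirror}, however, a coordinate stays slow only while its accumulated gradient stays small. A large gradient must then keep changing direction. For a smooth loss this forces $\theta$ to move, and any motion lowers the loss. The next statement makes this precise.

\begin{proposition}\label{prop:halving}
Let $\cL\in\cF_\kappa$, and suppose that $E/2\leqslant\cL(\theta(t))-\cL^*\leqslant E$ on an interval of length $T$. Let $r,M>0$ and $m\in(0,\infty]$ be such that, on this interval, $m_i(\theta_i)\leqslant M$ for all $i$, and $m_i(\theta_i)\geqslant m$ whenever $|z_i|\geqslant r$. Then
\[
T\leqslant\frac{M\kappa^2dr^2}{2E}+4r\sqrt{\frac{2\kappa d}{E}}+\frac1m.
\]
\end{proposition}

\noindent\textbf{Proof.}
Let $g=\nabla\cL(\theta)$ and $D=\sum_im_i(\theta_i)g_i^2=-\frac{d}{dt}\cL(\theta)$. Let $\hat z_i$ be the projection of $z_i$ on $[-r,r]$, so that $\|\hat z\|\leqslant r\sqrt d$. Both $g$ and $\hat z$ are locally Lipschitz in time, and almost everywhere
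\[
\frac{d}{dt}\langle g,\hat z\rangle=\langle\dot g,\hat z\rangle-\sum_{|z_i|<r}g_i^2,\qquad\sum_{|z_i|\geqslant r}g_i^2\leqslant\frac Dm,\qquad\|\dot g\|\leqslant\kappa\|\dot\theta\|\leqslant\kappa\sqrt{MD}.
\]
It follows that
\[
\|g\|^2\leqslant-\frac{d}{dt}\langle g,\hat z\rangle+\kappa r\sqrt{dMD}+\frac Dm.
\]
The PL inequality and smoothness give $E\leqslant\|g\|^2\leqslant2\kappa E$, and we have $\int D\leqslant E/2$. Integrating and using the Cauchy--Schwarz inequality,
\[
ET\leqslant2r\sqrt{2\kappa dE}+\kappa r\sqrt{dMET/2}+\frac{E}{2m}.
\]
The middle term is at most $ET/2+M\kappa^2dr^2/4$, which proves the claim.\qed\\

To sum over the levels $E$, set $\Phi(x)=1$ for $x\geqslant1$, and for $0<x\leqslant1$ set
\[
\Phi(x)=x\quad\text{if }L\geqslant3,\qquad\qquad\Phi(x)=x\big(1+\tfrac12\log(1/x)\big)^2\quad\text{if }L=2.
\]
This function is nondecreasing and satisfies $\Phi(2x)\leqslant2\Phi(x)$. For $\eps\leqslant1/2$,
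\begin{equation}\label{eq:integral}
\frac1\sigma\int_\eps^1\Phi\Big(\frac{\kappa^2d\alpha^2}{E}\Big)\frac{dE}{E}\asymp\cT.
\end{equation}
Indeed, the integral equals $\log(1/\eps)$ if $\kappa^2d\alpha^2\geqslant1$. Otherwise it equals $\int_{\eps\rho}^\rho\Phi(x)\,dx/x$, which is of order $\Phi(\rho)$ for $\rho\leqslant2$ and of order $\log\rho$ for $\rho>2$.

\begin{theorem}\label{thm:upper}
For all $d\geqslant1$, $\kappa\geqslant1$, $\alpha\leqslant1$ and $\eps\leqslant1/2$, every $\cL\in\cF_\kappa$ satisfies $T_\eps\leqslant C\,\cT$.
\end{theorem}

\noindent\textbf{Proof.}
The PL inequality implies $\cL(\theta)-\cL^*\geqslant\frac12\operatorname{dist}(\theta,\arg\min\cL)^2$, see \cite{karimi}. Thus $\|\theta(t)-\theta(0)\|\leqslant3$. In particular the flow is global, and Proposition~\ref{prop:halving} applies with $M\leqslant C$. For $E\leqslant1$ and $r\geqslant1$, the time $T$ spent between the levels $E$ and $E/2$ satisfies
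\[
T\leqslant C\kappa^2dr^2/E+1/m.
\]
Let $x=\kappa^2d\alpha^2/E$. We claim that $T\leqslant C\Phi(x)/\sigma$.
\begin{itemize}
\item If $x\geqslant1$, the bound $m_i\geqslant\sigma$ gives $T\leqslant1/\sigma$, as in \cite{source}.
\item If $x<1$ and $L\geqslant3$, take $r=C\tau$ larger than every $\sup|q_i|$, and $m=\infty$. The claim follows from $\tau^2\asymp\alpha^2/\sigma$.
\item If $x<1$ and $L=2$, take $r=1+\frac12\log(1/x)$. Proposition~\ref{prop:dual} allows $m=c\sigma/x$, so $T\leqslant Cxr^2/\sigma$.
\end{itemize}
Summing over the levels $E=2^{-j}\in(\eps,1]$ and using \eqref{eq:integral} concludes the proof.\qed\\

Uniqueness of the minimizer served only to bound the trajectory. The same proof applies when the set of minimizers has bounded diameter, with $C$ depending on this diameter.

\subsection{A matching lower bound}

The above argument involves the dimension and the smoothness constant, neither of which affects the rate of plain gradient flow. Our main result shows that it loses nothing in any parameter.

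\begin{theorem}\label{thm:lower}
There are $\kappa_0,\alpha_0,\eps_0,c>0$, depending only on $L$ and $A$, with the following property. For every $d\geqslant11$, $\kappa\geqslant\kappa_0$, $\alpha\leqslant\alpha_0$ and every initialization satisfying \eqref{eq:A}, there is a loss $\cL\in\cF_\kappa$ such that
\[
T_\eps\geqslant c\,\cT\qquad\text{for all }\eps\leqslant\eps_0.
\]
Moreover, $\theta^*-\theta(0)$ has only nine nonzero entries.
\end{theorem}

We split the coordinates into nine active ones $y$, which move freely, and $n=d-9$ dormant ones $w$, which stay near their initial value. The loss is a quadratic, modified inside many small balls that we call plugs. In a plug, the gradient lies almost entirely in the dormant coordinates. The active coordinates drift along a very long curve, and their motion turns the gradient before any dormant coordinate can grow. Spreading the gradient over all dormant coordinates produces the factor $d$. Shrinking the plugs, which the smoothness constant limits, produces the factor $\kappa^2$.

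\begin{proposition}\label{prop:plug}
There are absolute constants $c,C,C_1,\delta_0>0$ such that the following holds. Let $n\geqslant2$ and $0<\delta\leqslant\delta_0$. Let $\psi_1,\dots,\psi_n$ be smooth functions with
\begin{equation}\label{eq:dormant}
\psi_i(0)=0,\qquad0<\psi_i'(z)\leqslant\delta^2\quad\text{for }|z|\leqslant\frac{C_1}{\delta\sqrt n}.
\end{equation}
Then there is a function $h$ of $p=(y,w)\in\R^9\times\R^n$ such that:
\begin{enumerate}
\item $h(p)=-y_1$ for $\|p\|\geqslant10$;
\item $\nabla h$ is $C$-Lipschitz, and $\|\nabla h\|\geqslant c$ everywhere;
\item the solution of
\begin{equation}\label{eq:model}
\dot y=-\nabla_yh(y,w),\qquad\dot z=-\nabla_wh(y,w),\qquad w_i=\psi_i(z_i),
\end{equation}
started at $(y,z)=(-10e_1,0)$ reaches $(10e_1,0)$ after a time at least $c/\delta^2$, and $p$ stays in $B_{10}$ until then.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof.}
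We start from a fixed function without critical points whose restriction to $\{w=0\}$ has a plateau. We prescribe a trajectory that crosses the plateau at speed of order $\delta$, along a curve of length of order $1/\delta$. We then perturb the function so that this trajectory solves \eqref{eq:model} exactly. The details are given in Appendices~\ref{app:curve} and~\ref{app:plug}.\qed\\

A plug returns the dual variables exactly to zero, so plugs can be placed one after the other.\\

\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
The quantity $\cT$ changes by a bounded factor when $\alpha$, $\kappa$ or $\eps$ is multiplied by a constant. By \eqref{eq:scaling} with a small constant $b$, it therefore suffices to construct a loss with PL constant at least $c$, initial gap at most $C$ and $C\kappa$-Lipschitz gradient.

\paragraph{Coordinates} For $i\leqslant9$, let $\tilde m_i$ be the continuous function that equals $m_i$ on $[1,3]$ and is constant on each side of this interval. Define $\Lambda(\theta)=p=(y,w)$ by
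\[
y_i=\int_2^{\theta_i}\tilde m_i(x)^{-1/2}dx\quad(i\leqslant9),\qquad w=(\theta_i-\theta_i(0))_{i>9}.
\]
By \eqref{eq:m}, the functions $\tilde m_i^{-1/2}$ are of order $1$ and $C$-Lipschitz. Choose a constant $g_0\leqslant1$ such that $\|p\|\leqslant g_0$ implies $\theta_i\in[1,3]$ for all $i\leqslant9$. For a loss $\cL=F\circ\Lambda$, the flow inside $B_{g_0}$ is exactly \eqref{eq:model}, with $F$ in place of $h$ and with the functions $(\psi_i)_{i>9}$ of Proposition~\ref{prop:dual}.

Consider first $F_0(p)=\frac12\|p\|^2$. For small $\alpha$, the trajectory starts outside $B_{g_0}$, with $F_0\leqslant C$. It keeps $w=0$, and it converges to $p=0$ because $F_0\circ\Lambda$ is PL. The system \eqref{eq:model} is invariant under rotations of $y$, so we may choose the axes such that the trajectory enters $B_{g_0}$ at $-g_0e_1$.

\paragraph{Parameters of the plugs} For $j\geqslant1$, set
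\[
g_j=g_0\Big(1-\frac{25}\kappa\Big)^j,\qquad\ell_j=\frac{g_j}{\kappa},\qquad x_j=\frac{\kappa^2d\alpha^2}{g_j^2},\qquad\delta_j^2=\frac{C_2\,\sigma}{\Phi(x_j)},
\]
where $C_2$ is a large constant. We check that the rescaled functions $z\mapsto\psi_i(\ell_jz)/\ell_j$ satisfy \eqref{eq:dormant} with $\delta=\delta_j$. This means that $\psi_i'\leqslant\delta_j^2$ on $[-r_j,r_j]$, where
\[
r_j=\frac{C_1\ell_j}{\delta_j\sqrt{d-9}}\leqslant\frac{C}{\sqrt{C_2}}\,\alpha^{2-L}\sqrt{\frac{\Phi(x_j)}{x_j}}.
\]
If $L\geqslant3$, then $r_j\leqslant c\tau$ for $C_2$ large, and Proposition~\ref{prop:dual} gives $\psi_i'\leqslant C\sigma\leqslant\delta_j^2$. If $L=2$, then $r_j\leqslant\frac12+\frac14\max\{0,\log(1/x_j)\}$ for $C_2$ large. Hence $\psi_i'\leqslant C\sigma\max\{1,x_j^{-1/2}\}\leqslant\delta_j^2$, because $\Phi(x)\leqslant C\min\{1,\sqrt x\}$.

With $C_2$ now fixed, we have
\[
\delta_j^2\leqslant C\sigma\max\{1,1/x_j\}\leqslant C(\alpha^2+\kappa^{-2})\leqslant\delta_0^2
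\]
for $\alpha\leqslant\alpha_0$ and $\kappa\geqslant\kappa_0$. Let $h_j$ be the function given by Proposition~\ref{prop:plug}.

\paragraph{The loss} The balls with centers $-g_je_1$ and radii $11\ell_j$ are disjoint and lie in the interior of $B_{g_0}$. On the $j$-th ball, write $p=-g_je_1+\ell_j\tilde p$, so that $F_0=\frac12g_j^2-g_j\ell_j\tilde p_1+\frac12\ell_j^2\|\tilde p\|^2$. Define
\[
F(p)=\tfrac12g_j^2+g_j\ell_j\,h_j(\tilde p)+\tfrac12\ell_j^2\big(1-\chi_{10}(\tilde p)\big)\|\tilde p\|^2
\]
on this ball, and $F=F_0$ outside all the balls. Values and gradients agree on each boundary. On the $j$-th ball,
\[
F=\tfrac12g_j^2\big(1+O(1/\kappa)\big),\qquad\nabla F=g_j\big(\nabla h_j(\tilde p)+O(1/\kappa)\big),
\]
and $\nabla F$ is $C\kappa$-Lipschitz. For $\kappa\geqslant\kappa_0$, it follows that $F\asymp\|p\|^2$ and $\|\nabla F\|\asymp\|p\|$ everywhere. In particular, $F$ is $C^1$ also at the origin, and $\nabla F$ is $C\kappa$-Lipschitz on $\R^d$.

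Thus $\cL=F\circ\Lambda$ has PL constant at least $c$. Its unique minimizer $\Lambda^{-1}(0)$ differs from $\theta(0)$ only in the first nine entries. For $i\leqslant9$ we have $\partial_i\cL=\tilde m_i(\theta_i)^{-1/2}\partial_{y_i}F$ in the original axes. The first factor varies only for $\theta_i\in[1,3]$, and there the second factor is bounded, since $\|\nabla F(p)-p\|\leqslant C$. Hence $\nabla\cL$ is $C\kappa$-Lipschitz.

\paragraph{The training time} On the negative $y_1$-axis, outside the balls $\|\tilde p\|<10$, the vector $-\nabla F$ is a positive multiple of $e_1$. The trajectory therefore follows the axis there, with $w=0$. Inside such a ball, $(\tilde p,z/\ell_j)$ solves \eqref{eq:model} for $h_j$ in the time variable $\kappa t$. So the trajectory crosses every plug in turn, and the $j$-th crossing takes time at least $c/(\kappa\delta_j^2)$. If $g_j^2\geqslant4\eps$, the loss exceeds $\eps$ during this crossing. Since $\log(g_{j-1}^2/g_j^2)\asymp1/\kappa$,
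\[
T_\eps\geqslant\frac{c}{\sigma\kappa}\sum_{j\geqslant1:\ g_j^2\geqslant4\eps}\Phi(x_j)\geqslant\frac c\sigma\int_{8\eps}^{g_0^2}\Phi\Big(\frac{\kappa^2d\alpha^2}{E}\Big)\frac{dE}{E}.
\]
For $\eps\leqslant g_0^2/16$, the substitution $E=g_0^2E'$ and \eqref{eq:integral} bound this from below by $c\,\cT$.\qed\\

For $L\geqslant3$, the two theorems say that the worst-case loss is of order $\min\{1,\kappa^2d\tau^2/t\}$ until a time of order $1/\sigma$. After that, it decays exponentially at a rate of order $\sigma$. The guarantee of \cite{source} is thus optimal at constant accuracy exactly when $\kappa^2d\alpha^2$ is bounded below. This includes the scale $\alpha=d^{-1/2}$, at which the layers have bounded Euclidean norm.

\begin{corollary}\label{cor:sep}
Let $\alpha=d^{-1/2}$ with $d$ large, $\kappa=\kappa_0$ and $\eps=\eps_0$. Consider the losses in $\cF_\kappa$ for which $\theta^*-\theta(0)$ has at most nine nonzero entries. Their worst-case training time is of order $d^{L-1}$. The convex ones among them satisfy $T_\eps\leqslant C\log d$ if $L=2$, and $T_\eps\leqslant Cd^{L/2-1}$ if $L\geqslant3$.
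\end{corollary}

\noindent\textbf{Proof.}
Here $\rho=1/\eps_0$, so $\cT\asymp1/\sigma\asymp d^{L-1}$. For a convex loss, the mirror flow \eqref{eq:mirror} satisfies $\cL(\theta(t))-\cL^*\leqslant D_Q/t$, see \cite[Theorem~1]{source}. The Bregman divergence is $D_Q=\sum_i\int_0^{\theta_i^*-\theta_i(0)}q_i$. At most nine terms are nonzero, and each is at most $C\tau$ by \eqref{eq:m}.\qed\\

Convexity does not appear in the statement of the bound $D_Q/t$ in \cite{source}, but it is used in the proof. The corollary shows that it cannot be replaced by the PL condition.

\subsection{Unbounded sets of minimizers}

It remains to see whether Theorem~\ref{thm:upper} needs a hypothesis on the minimizers. By \eqref{eq:m}, a large coordinate moves at almost no cost in loss. If the loss has an infinite valley, one such coordinate can keep two others dormant for the whole of training.

\begin{theorem}\label{thm:valley}
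Let $L\geqslant3$, $d\geqslant3$, $u^L(0)=0$ and $u^j(0)=\alpha(1,\dots,1)$ for $j<L$, so that $\theta(0)=0$ and $\sigma=\alpha^{2L-2}$. For every $\eta>0$ there is $\kappa$ such that the following holds for all small $\alpha$. Some loss with $\kappa$-Lipschitz gradient satisfies \eqref{eq:pl}, $\min\cL=0$, $\cL(0)\geqslant1/2$ and
\[
\cL(\theta(t))\geqslant\big(e^{-2\sigma t}-\eta\big)\,\cL(0)\qquad\text{for all }t\geqslant0.
\]
\end{theorem}

\noindent\textbf{Proof.}
Up to a cutoff and a constant factor, the loss is $\frac12|w-\gamma(x)|^2$ on $\C\times\R$, where the graph of $\gamma$ is a helix of slowly decreasing radius. The computations are given in Appendix~\ref{app:valley}.\qed\\

The upper bound of \cite[Corollary~1]{source} for this initialization is $e^{-2\sigma t}\cL(0)$. It is therefore attained up to an arbitrarily small error, with a condition number that does not depend on $\alpha$.

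\section{Conclusion and Perspectives}

We have determined, up to constants, the worst-case training time of Deep Diagonal Linear Networks on smooth PL losses with a unique minimizer. The rate of \cite{source} is the right one below the loss level $\kappa^2d\alpha^2$, and it can be improved above that level by exactly the amount given in \eqref{eq:T}. Under this reparameterization, the PL condition is much weaker than strong convexity.

Several questions remain. The lower bound requires $d\geqslant11$ and $\kappa\geqslant\kappa_0$, and we have not optimized these thresholds or tracked the dependence of the constants on the depth. As usual for worst-case bounds, the loss is chosen after the initialization. It would be interesting to know whether the factor $\kappa^2d$ persists when the initialization is drawn at random afterwards, or when the gradients are noisy.

\begin{thebibliography}{99}\small
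\bibitem{mamun} S.~M.~A. Al Mamun, Z.~R. Prapti, M.~R. Ameen. What layer imbalances guarantee in deep linear networks. arXiv:2612.47420.
\bibitem{ftrl} I. Anagnostides, I. Panageas, N. Patris, T. Sandholm. Follow the regularized leader does not converge in constrained optimization. arXiv:2610.35004.
\bibitem{assouad} P. Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France} 111, 1983.
\bibitem{azagra} D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.} 274, 2018.
\bibitem{berthier} R. Berthier. Incremental learning in diagonal linear networks. \emph{JMLR} 24, 2023.
\bibitem{boix} E. Boix-Adser\`a, E. Littwin, E. Abbe, S. Bengio, J. Susskind. Transformers learn through gradual rank increase. \emph{NeurIPS}, 2023.
\bibitem{gissin} D. Gissin, S. Shalev-Shwartz, A. Daniely. The implicit bias of depth: how incremental learning drives generalization. \emph{ICLR}, 2020.
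\bibitem{karimi} H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition. \emph{ECML PKDD}, 2016.
\bibitem{source} H. Labarri\`ere, C. Molinari, L. Rosasco, C. Vega, S. Villa. Optimization insights into deep diagonal linear networks. arXiv:2412.16765.
\bibitem{min} H. Min, R. Vidal, E. Mallada. On the convergence of gradient flow on multi-layer linear models. \emph{ICML}, 2023.
\bibitem{pesme} S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. \emph{NeurIPS}, 2023.
\bibitem{villani} C. Villani. Hypocoercivity. \emph{Mem. Amer. Math. Soc.} 202, 2009.
\bibitem{wells} J.~C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. \emph{J. Differential Geom.} 8, 1973.
\bibitem{whitney} H. Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.} 1, 1935.
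\bibitem{wilson} F.~W. Wilson. On the minimal sets of non-singular vector fields. \emph{Ann. of Math.} 84, 1966.
\bibitem{woodworth} B. Woodworth, S. Gunasekar, J.~D. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry, N. Srebro. Kernel and rich regimes in overparametrized models. \emph{COLT}, 2020.
\bibitem{zhang} S.~Y. Zhang, G. Peyr\'e. Global exponential convergence of two-layer linear network training. arXiv:2610.09356.
\bibitem{zhao} J. Zhao, J. Wang, J. Yang, Z. Bai, Y. Zhang. Gradient flow dynamics and implicit bias of diagonal linear networks under infinitesimal initialization. arXiv:2607.12332.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Background: an extension theorem and a long curve}\label{app:curve}

All constants in this subsection and the next are absolute. We use the following consequence of the theorem of Wells \cite{wells}, see also \cite{azagra}. Its constant does not depend on the dimension.

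\begin{lemma}[Wells]\label{lem:wells}
Let $Y$ be a subset of a Euclidean space. Let a function $f$ and a vector field $b$ on $Y$ satisfy, for all $p,\bar p\in Y$,
\begin{equation}\label{eq:whitney}
\|b(\bar p)-b(p)\|\leqslant M\|\bar p-p\|,\qquad|f(\bar p)-f(p)-\langle b(p),\bar p-p\rangle|\leqslant M\|\bar p-p\|^2.
\end{equation}
Then some function on the whole space, with $CM$-Lipschitz gradient, has values $f$ and gradient $b$ on $Y$.
\end{lemma}

We want a function that decreases steadily along a curve of length of order $N$ in a fixed ball. In view of \eqref{eq:whitney}, points of the curve must be separated by the square root of their relative distance along it.

\begin{lemma}\label{lem:curve}
For every $N\geqslant1$ there is a smooth curve $X:\R\to\R^9$ with $\|X'\|+\|X''\|\leqslant C$ and the following properties, where $J=[-3,N+3]$.
\begin{enumerate}
\item $X(s)=se_1$ for $s\leqslant-4$, $X(s)=(s-N)e_1$ for $s\geqslant N+4$, and $\|X(s)\|<5$ in between.
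\item $X_2(s)=\cos s$ on $J$.
\item If $|s-\bar s|\leqslant1$, then $\|X(s)-X(\bar s)\|\geqslant c|s-\bar s|$.
\item If $|s-\bar s|\geqslant1$, then $\|X(s)-X(\bar s)\|$ is at least $c\sqrt{|s-\bar s|/N}$ when $s,\bar s\in J$, and at least $1$ otherwise.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
Let $v_0,v_1,v_2$ be the canonical basis of $\C^3$. Following Assouad's construction, define
\[
\zeta(s)=\sum_{j\geqslant0:\ 64^j\leqslant7N}8^{-j}\exp\Big(\ii\,\frac{64^js}{7N}\Big)\,v_{j\bmod3}.
\]
This function and its first two derivatives have norm at most $8/7$.

Let $s,\bar s\in J$ with $|s-\bar s|\geqslant1$, and let $u=|s-\bar s|/(7N)\in[1/(7N),1]$. Let $j$ be the largest integer with $64^ju\leqslant1$. It occurs in the sum, and the $j$-th term changes by at least $0.9\cdot8^ju$ between $s$ and $\bar s$. Consider the other terms in the same coordinate. Those of smaller index change by at most $8^ju/511$ in total. Those of larger index change by at most $2\cdot8^{-j}/511\leqslant128\cdot8^ju/511$, because $64^ju>1/64$. Hence
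\[
\|\zeta(s)-\zeta(\bar s)\|\geqslant8^ju/2\geqslant\sqrt u/16.
\]

Now let $a(s)=s(1-\chi_1(s))$ for $s\leqslant0$, $a=0$ on $[0,N]$, and $a(N+s)=-a(-s)$ for $s\geqslant0$. This function is smooth and nondecreasing, with slope $1$ outside $[-2,N+2]$. Set
\[
X(s)=\big(a(s),\ \chi_3(a(s))e^{\ii s},\ \chi_3(a(s))\zeta(s)\big)\in\R\times\C\times\C^3.
\]
The first two properties are immediate, and $\chi_3(a)=1$ on $J$. For $s,\bar s\in J$, the last two follow from the second and the third component respectively. If $s\notin J$, they follow from $|a(s)-a(\bar s)|\geqslant\min\{1,|s-\bar s|\}$.\qed

\subsection{Detailed proof of Proposition \ref{prop:plug}}\label{app:plug}

\paragraph{A plateau without critical points}
Let $U\in\R^{n\times2}$ have as columns the normalized indicator vectors of two disjoint sets of $\lfloor n/2\rfloor$ indices. Then $\|Uv\|=\|v\|$ and $\|Uv\|_\infty\leqslant2\|v\|/\sqrt n$ for $v\in\R^2$. Let $\Gamma(t)=(t,2t^2-1)$. We have $\|\Gamma\|\geqslant1/2$, while $\Gamma(\cos s)=(\cos s,\cos2s)$ has mean zero. For a small constant $\eta>0$, define
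\[
h_0(p)=-y_1\big(1-\chi_5(p)\big)+\eta\,\chi_6(p)\,\langle U\Gamma(y_2),w\rangle.
\]
Its derivatives of orders one to three are bounded by $C$, and $h_0=-y_1$ outside $B_7$.

Outside $B_6$ we have $|\partial_{y_1}h_0+1|\leqslant C\eta$, and we fix $\eta$ so that this is at most $1/2$. Inside $B_6$,
\begin{align*}
-\partial_{y_1}h_0&=1-\chi_5-y_1\partial_{y_1}\chi_5\geqslant1-\chi_5,\\
\|\nabla_wh_0\|&\geqslant\eta/2-6\|\nabla\chi_5\|\geqslant\eta/2-C\sqrt{1-\chi_5}.
\end{align*}
The last step holds because $1-\chi_5$ is nonnegative with bounded Hessian. One of these two lower bounds always exceeds a positive constant. Hence $\|\nabla h_0\|\geqslant c_0>0$ everywhere.

\paragraph{The trajectory}
Let $\xi\in(0,1)$ be a small constant, chosen at the end; the constants $C$ below do not depend on it. Put $N=\xi/\delta$ and $\delta_0=\xi^3$, so that
\[
\delta\leqslant1/N,\qquad N^{-1/2}\leqslant\xi.
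\]
Take $X$ from Lemma~\ref{lem:curve}, and define
\[
\lambda_0(s)=-\partial_{y_1}h_0(X(s),0)\geqslant0,\qquad\phi(s)=\chi_6(X(s),0).
\]
Then $\lambda_0=0$ on $[-5,N+5]$ and $\lambda_0=1$ outside $[-6,N+6]$. Also $\phi=1$ on $[-6,N+6]$ and $\phi=0$ outside $I=[-7,N+7]$. We have
\begin{equation}\label{eq:h0}
\nabla h_0(X,0)=\big(-\lambda_0X',\ \eta\phi\,U\Gamma(X_2)\big).
\end{equation}
Indeed, the $y$-components of both sides vanish when $X\in B_5$. Elsewhere $X$ lies on the axis, $X'=e_1$, and $\nabla_yh_0(X,0)$ is parallel to $e_1$.

Let $\omega$ be the translate to $[N+7,N+8]$ of a fixed smooth bump of integral one. We travel along the curve at the rate
\[
\lambda=\lambda_0+\delta\phi-\vartheta\omega,
\]
where the number $\vartheta$, with $|\vartheta|\leqslant C\xi$, is chosen below. For small $\xi$ we have $\lambda>0$. The weight $\phi/\lambda$ does not depend on $\vartheta$. It is at most $1/\delta$, with equality on $J$.

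Let $v\in\R^2$ be the average of $\Gamma(X_2)$ for this weight. The integral of $\Gamma(X_2)$ over any subinterval of $J$ is bounded, so $\|v\|\leqslant C/N$. Define
\[
Z(s)=-\eta\int_{-\infty}^s\frac{\phi}{\lambda}\,U\big(\Gamma(X_2)-v\big).
\]
By the choice of $v$, the function $Z$ vanishes outside $I$. The same cancellation gives $\|Z\|+\|Z'\|\leqslant C/\delta$. Since $Z$ lies in the range of $U$, we get $\|Z\|_\infty\leqslant C_1/(\delta\sqrt n)$, and this defines $C_1$. By \eqref{eq:dormant}, the vector $W=(\psi_i(Z_i))_i$ satisfies
\begin{equation}\label{eq:W}
\|W\|+\|W'\|\leqslant C\delta.
\end{equation}
Let $p(s)=(X(s),W(s))$ and $G(s)=-\lambda(s)\,(X'(s),Z'(s))$.

Suppose that a function $h$ with Lipschitz gradient satisfies $\nabla h(p(s))=G(s)$ for all $s$. Then $(X(s),Z(s))$, with $\dot s=\lambda(s)$, is the solution of \eqref{eq:model}. It goes from $(-10e_1,0)$ to $(10e_1,0)$ with $p(s)\in B_{10}$, and it spends time $N/\delta=\xi/\delta^2$ on $[0,N]$. It remains to find such an $h$ close to $h_0$.

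\paragraph{The correction}
Set
\[
b(s)=G(s)-\nabla h_0(p(s)),\qquad f(s)=\int_{-\infty}^s\langle b,p'\rangle.
\]
By \eqref{eq:h0},
\[
b=\big((\vartheta\omega-\delta\phi)X',\ -\eta\phi\,Uv\big)+\big[\nabla h_0(X,0)-\nabla h_0(X,W)\big].
\]
The bracket vanishes outside $I$. By \eqref{eq:W}, it and its derivative are bounded by $C\delta$. Hence $f'-\vartheta\omega$ is supported in $I$, is bounded by $C\delta$, and does not depend on $\vartheta$. We choose $\vartheta$ so that $\int_\R f'=0$, which gives $|\vartheta|\leqslant C\delta N=C\xi$. Then $f$ and $b$ vanish outside $[-7,N+8]$, and
\begin{equation}\label{eq:jets}
|f|+\|b\|+\|b'\|\leqslant C\xi\ \text{ on }\R,\qquad\qquad\|b\|\leqslant C/N,\quad|f'|\leqslant C\delta\ \text{ on }J.
\end{equation}

By Lemma~\ref{lem:curve}, the curve $p$ is injective, so we may regard $f$ and $b$ as defined on $p(\R)$. We extend them by zero to $\{\|p\|\geqslant10\}$ and verify \eqref{eq:whitney} with $M=C\xi$. Let $r$ be the distance between the two points considered.
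\begin{itemize}
\item For $p(s)$ and $p(\bar s)$ with $|s-\bar s|\leqslant1$, we have $|s-\bar s|\leqslant Cr$. Both inequalities follow from $\|b'\|\leqslant C\xi$, since the remainder in \eqref{eq:whitney} equals $\int_s^{\bar s}\langle b(t)-b(s),p'(t)\rangle\,dt$.
\item For $s,\bar s\in J$ with $|s-\bar s|\geqslant1$, we have $r^2\geqslant c|s-\bar s|/N\geqslant c/N$. By \eqref{eq:jets}, $\|b\|\leqslant CN^{-1/2}r\leqslant C\xi r$ at both points, and $|f(s)-f(\bar s)|\leqslant C\delta Nr^2=C\xi r^2$.
\item In every other case, either $r\geqslant1$, or $f$ and $b$ vanish at both points. The first bound in \eqref{eq:jets} is then enough.
\end{itemize}
Lemma~\ref{lem:wells} gives a function $h_1$ with $C\xi$-Lipschitz gradient, such that $\nabla h_1(p(s))=b(s)$ and such that $h_1$ and $\nabla h_1$ vanish for $\|p\|\geqslant10$. In particular $\|\nabla h_1\|\leqslant C\xi$ everywhere. We fix $\xi$ so that this is at most $c_0/2$. Then $h=h_0+h_1$ has all the required properties.\qed

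\subsection{Detailed proof of Theorem \ref{thm:valley}}\label{app:valley}

We may assume $d=3$, since the loss can ignore the other coordinates. Write $\theta=(w,x)\in\C\times\R$. All coordinates share the same functions $m,q,\psi$. By homogeneity, $\psi(z)=\alpha^L\bar\psi(z/\tau)$, where $\bar\psi$ is smooth near $0$, does not depend on $\alpha$, and has $\bar\psi'(0)=1$. We fix a large number $a$ and then take $\alpha$ small. Constants $C_a$ may depend on $a$.

\paragraph{The helix}
Let $x_0=a^{-2}$ and $\phi(x)=\chi(x/x_0-1)$. For $x\geqslant0$, define
\[
\nu=a\phi\,m+(1-\phi)\frac a\tau,\qquad v(x)=e^{\ii(1-\phi(x))x},\qquad Z(x)=\int_0^x\frac v\nu.
\]
On $[0,x_0]$ we have $Z=q/a$. On $[x_0,\infty)$ we have $\nu\geqslant a/\tau$ for small $\alpha$, and $Z'=(\tau/a)e^{\ii x}$ beyond $2x_0$. Hence $|Z|\leqslant C\tau/a$. For large $a$, the vector $W=(\psi(Z_1),\psi(Z_2))$ is therefore well defined, with $|W|\leqslant C\alpha^L$ and
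\begin{equation}\label{eq:psi}
\sigma\leqslant\psi'(Z_i)\leqslant(1+C/a)\,\sigma,\qquad|\psi''(Z_i)|\leqslant C\sigma/\tau.
\end{equation}
Set
\[
\varrho(x)=1-\int_0^x\Big(\langle v,W'\rangle+\frac\nu m\Big),\qquad\gamma=W+\varrho v.
\]
Since $\langle v,W'\rangle=\nu^{-1}\sum_i\psi'(Z_i)v_i^2\geqslant\sigma/\nu$, the function $\varrho$ decreases and vanishes at some finite $x_\infty$.

On $[0,x_0]$ one finds $\gamma(x)=1-ax$, and we use this formula for $x<0$ as well. On $[x_0,\infty)$ we have $|Z'|\leqslant\tau$ and $|Z''|\leqslant C_a\tau^2$. With \eqref{eq:psi} and $\sigma\tau^2=\alpha^2$, this bounds $W'$ and $W''$ by $C_a$. By \eqref{eq:m}, $\nu/m$ and its derivative are also bounded by $C_a$. So $\gamma$ has $C^2$ norm at most $C_a$ on $[-1,x_\infty+1]$. Multiplying it by a cutoff equal to $1$ on $[0,x_\infty]$ extends this bound to $\R$.

\paragraph{The flow}
Consider $\cL_0=\frac12|w-\gamma(x)|^2$. At the point $(W(x),x)$ with $0\leqslant x\leqslant x_\infty$,
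\[
\cL_0=\tfrac12\varrho^2,\qquad\nabla_w\cL_0=-\varrho v,\qquad\partial_x\cL_0=\varrho\langle v,\gamma'\rangle=-\varrho\nu/m.
\]
Let $x(t)$ solve $\dot x=\varrho\nu$ with $x(0)=0$. Then $\frac{d}{dt}Z(x)=-\nabla_w\cL_0$ and $\dot x=-m\,\partial_x\cL_0$. By \eqref{eq:mirror}, $(W(x(t)),x(t))$ is the trajectory of the network. Along it, \eqref{eq:psi} gives
\[
\dot\varrho\geqslant-(1+C/a)\,\sigma\varrho-\dot x\,\frac\nu m.
\]
Since $L\geqslant3$, the function $1/m$ is integrable on $[x_0,\infty)$ uniformly in $\alpha$. For small $\alpha$ we thus have
\[
\int_0^\infty\frac\nu m\leqslant2ax_0+\frac a\tau\int_{x_0}^\infty\frac{dx}{m}\leqslant\frac3a.
\]
Therefore
\begin{equation}\label{eq:rho}
\varrho(x(t))\geqslant e^{-(1+C/a)\sigma t}-3/a.
\end{equation}

\paragraph{A globally smooth loss}
Choose a smooth compactly supported function $\hat\chi$ on $\C$, independent of $\alpha$, that equals $1$ on the unit disc and satisfies $\|\nabla\hat\chi\|\sup|\gamma|\leqslant1/a$. Let
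\[
\cL(w,x)=\frac{|w-\hat\chi(w)\gamma(x)|^2}{2(1-1/a)^2}.
\]
Its Hessian is bounded by $C_a$, its minimum is $0$, and $\cL(0)\in[1/2,1]$. Moreover
\[
\|\nabla_w\cL\|\geqslant(1-1/a)^{-1}|w-\hat\chi(w)\gamma(x)|=\sqrt{2\cL},
\]
so \eqref{eq:pl} holds. Near the trajectory, $\cL=(1-1/a)^{-2}\cL_0$. This only rescales time, so \eqref{eq:rho} still holds with a larger $C$. Since $e^{-s}-e^{-(1+C/a)s}\leqslant C/a$ for $s\geqslant0$, we conclude that
\[
\frac{\cL(\theta(t))}{\cL(0)}=\varrho^2\geqslant e^{-2\sigma t}-\frac Ca.
\]
Taking $a\geqslant C/\eta$ completes the proof.\qed

\end{document}
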